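# Tolerant Closeness Testing of Bayes Nets: One Graph versus Two

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the running time of *tolerant closeness testing* for two $n$-node Bayes nets on known graphs. Bhattacharyya, Gayen, Kandasamy and Vinodchandran (ALT '21) gave a Hellinger tester that allows the two graphs to differ. For a fixed alphabet, in-degree and distance parameter $\epsilon$, it runs in time $\tilde O(n^2)$. We show that the room for improvement depends on whether the graphs coincide.

For every fixed $\delta>0$ and all large $n$, we construct two graphs of in-degree 2 on $n$ binary nodes for which every tolerant tester must read $n^{5/4-\delta}/\epsilon^2$ symbols of its samples. This holds for $n^{-O(1)}\le\epsilon\le 1/2$, against adaptive testers with unlimited samples and computation, and even with inverse-polynomial tolerance in $\chi^2$ distance. When both nets lie on one graph, we give a Hellinger tester that runs in time $\tilde O(n/\epsilon^2)$ for a fixed alphabet and in-degree. For two graphs, the optimal exponent remains between $5/4$ and $2$.

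## 1 Introduction

This work asks how quickly two structured high-dimensional distributions can be compared from samples. In *tolerant closeness testing*, we have samples from unknown distributions $P$ and $Q$ over $\Sigma^n$ and must decide whether they are close or far. Without structure, this takes exponentially many samples. A standard remedy is to assume that $P$ and $Q$ are Bayes nets of bounded in-degree.

Bhattacharyya, Gayen, Kandasamy and Vinodchandran [BGKV21] gave such a tester for the Hellinger distance. It distinguishes $d_{\rm H}(P,Q)\le\epsilon/2$ from $d_{\rm H}(P,Q)>\epsilon$, where $P$ and $Q$ lie on known graphs that need not be the same. For a fixed alphabet and in-degree, it uses $\tilde O(n/\epsilon^2)$ samples. At constant $\epsilon$, only logarithmic factors can be saved, since product distributions already require $\Omega(n/\log n)$ samples [CDKS17, BGKV21].

The running time is much less well understood. Each sample has $n$ symbols and the tester reads all of them, so it takes time quadratic in $n$. Sample lower bounds cannot justify this cost, because a tester might read only a few symbols of each sample.

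We therefore count the symbols that a tester reads, which we call *probes*. In this measure, allowing two different graphs turns out to have a polynomial cost.

### 1.1 Our Contributions

Table 1 summarizes the results. The bound marked "folklore" comes from comparing $\mathrm{Bern}(1/2)^n$ with $\mathrm{Bern}(1/2+2\epsilon/\sqrt n)^n$, where each probe contributes $O(\epsilon^2/n)$ to the KL divergence.

**Table 1.** Upper and lower bounds on the time for $d_{\rm H}$-vs-$d_{\rm H}$ closeness testing, for a fixed alphabet and $n^{-O(1)}\le\epsilon\le1/3$. In the last two rows, the in-degree bound is a constant $d\ge2$.

| | Previously | This paper |
|---|---|---|
| Product distributions | UB: $\tilde O(n^2/\epsilon^2)$ [BGKV21]; LB: $\Omega(n/\epsilon^2)$, folklore | UB: $\tilde O(n/\epsilon^2)$, Theorem 2.1 |
| One known graph | UB: *Below*; LB: *Above* | UB: $\tilde O(n/\epsilon^2)$, Theorem 2.1 |
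| Two known graphs | UB: $\tilde O(n^2/\epsilon^2+n/\epsilon^4)$ [BGKV21]; LB: *Above* | LB: $n^{5/4-\delta}/\epsilon^2$, Theorem 2.2 |

#### Two graphs: a superlinear lower bound

Our main result is that the tester of [BGKV21] cannot be made to run in near-linear time.

- The bound is unconditional. It holds even if the tester knows every conditional probability table except those of the parentless nodes.
- It is proved for $d_{\chi^2}$-vs-$d_{\rm TV}$ testing. It therefore applies to tolerant closeness testing under every pair of distances considered in [BGKV21].
- The tolerance may be any inverse polynomial. The proof does not cover the exact promise $P=Q$, and it does not show that quadratic time is necessary.

The hard instance asks whether a Gaussian $N(\theta,I)$ is stationary for a known reversible Markov chain. The net $P$ describes one step $X\to Y$ of the chain, and $Q$ describes the same step backwards. Stationarity holds when $\theta$ lies in a certain subspace, which is hard to recognize from individual coordinates. To obtain Bayes nets, we realize the step as an involution on bit strings. We then compute the involution by a circuit of near-linear size whose internal wires give the tester almost no help.

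#### One graph: a near-linear tester

When the graphs coincide, we reduce the running time to $\tilde O((d+1)n|\Sigma|^{d+1}/\epsilon^2)$, with no assumption on the conditional probabilities. The tester learns neither net. It approximately simulates a random walk that dies with probability $d_{\rm H}^2(P,Q)$. Its sample complexity can exceed that of [BGKV21] by a factor of $d+1$ times logarithms.

### 1.2 Related Work

Testing of Bayes nets was initiated by Canonne, Diakonikolas, Kane and Stewart [CDKS17] and by Daskalakis and Pan [DP17]. The latter localize the Hellinger distance to small sets of nodes, for a common graph and for two trees. Bhattacharyya, Gayen, Meel and Vinodchandran [BGMV20] obtained tolerant testers in $d_{\rm TV}$ by learning both nets, and [BGKV21] extended this approach to $d_{\rm H}$. Canonne, Pote, Scarlett and Yang [CPSY26] treat non-tolerant closeness testing with unknown graphs. We know of no earlier superlinear time lower bound for known graphs, a fixed alphabet, and fixed in-degree and distance.

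Counting probes into samples is the basis of the huge object model of Goldreich and Ron [GR22]. That model uses earth mover distance, whereas we keep the usual statistical distances. Our tester uses the random thresholds of precision sampling [AKO11].

The lower bound borrows from two other areas. Its Gaussian part follows the analysis of Forrelation through second derivatives of the acceptance probability [RT19, Wu22]. Its circuit part uses probing security, introduced by Ishai, Sahai and Wagner [ISW03], in the *leakage-tolerant* form with unencoded inputs and outputs (see [AIS18, IS24]). We assemble the circuits from known techniques: secure multiplication [BGW88], packed secret sharing [FY92], routing of packed shares [DIK10], and recursive composition as in [AIS18]. Related compilers appear in [ADF16]. We include a proof because we know no reference for the exact statement needed.

## 2 Preliminaries and Formal Statements of Results

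We use $d_{\rm TV}(P,Q)=\frac12\sum_x|P(x)-Q(x)|$, $d_{\rm H}^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$, and the usual $d_{\rm KL}$ and $d_{\chi^2}$. They satisfy

$$d_{\rm TV}\le\sqrt2\,d_{\rm H}\le\sqrt{d_{\rm KL}}\le\sqrt{d_{\chi^2}}.\tag{1}$$

A *Bayes net* on a directed acyclic graph is a distribution of the form $P(x)=\prod_iP(x_i\mid x_{\mathrm{parents}(i)})$.

A tester is given the graphs and has access to unlimited independent samples from $P$ and $Q$. A *probe* names one sample and one node, and returns that node's symbol. Probes may be adaptive and may return to earlier samples. We charge unit time for a probe, an arithmetic operation, or a uniform random number.

### 2.1 Formal Statements of Main Results

We begin with the upper bound. Its case $d=0$ covers product distributions.

**Theorem 2.1** ($d_{\rm H}$-vs-$d_{\rm H}$ tester for one graph). *Let $P$ and $Q$ be Bayes nets over $\Sigma^n$ on the same known graph of in-degree at most $d$, and let $0<\epsilon<1$. One can distinguish $d_{\rm H}(P,Q)\le\epsilon/2$ from $d_{\rm H}(P,Q)>\epsilon$, with probability at least $2/3$, using*

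$$O\big((d+1)\,n\,|\Sigma|^{d+1}\,\epsilon^{-2}\log^2(2n/\epsilon)\big)$$

*time, probes and samples.*

The lower bound shows that the common graph is essential.

**Theorem 2.2** ($d_{\chi^2}$-vs-$d_{\rm TV}$ lower bound for two graphs). *Fix $\delta>0$ and $B\ge1$. For all sufficiently large $n$, there are directed acyclic graphs $G,G'$ on $[n]$, of in-degree at most 2, such that the following holds for every $\epsilon\in[n^{-B},1/2]$. Suppose that a tester distinguishes*

$$d_{\chi^2}(P,Q)\le\epsilon^2n^{-B}\qquad\text{from}\qquad d_{\rm TV}(P,Q)>\epsilon$$

*with probability at least $2/3$, for all Bayes nets $P$ on $G$ and $Q$ on $G'$ over $\{0,1\}^n$. Then it makes at least $n^{5/4-\delta}/\epsilon^2$ probes in the worst case.*

Applying Theorem 2.2 with $\sqrt2\,\epsilon$ and using (1) gives the Hellinger lower bound in Table 1.

## 3 An Efficient Tolerant Tester for One Graph

Number the nodes in topological order, and put

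$$\gamma=10^{-5},\qquad u_0=\gamma\epsilon^2/n,\qquad\Lambda=2\gamma^{-2}\ln(2/u_0),\qquad\kappa(\beta)=(\sqrt\beta-\sqrt{1-\beta})^2.$$

Suppose $x_1,\dots,x_{i-1}$ have been chosen. Let $\pi$ be the values they give to the parents of $i$, and let $p,q$ be the conditional laws of node $i$ given $\pi$ under $P,Q$.

A *draw at $i$* first chooses $P$ or $Q$ by a fair coin. It probes the parents of $i$ in fresh samples of that distribution until they equal $\pi$, and then returns node $i$. The symbol has law $(p+q)/2$. The expected cost is $O((d+1)/\min\{P(\pi),Q(\pi)\})$.

> **Algorithm 1** (one walk). For $i=1,\dots,n$:
>
> 1. Make a draw at $i$, and call the symbol $x_i$.
> 2. Pick $U$ uniformly from $[0,1]$. If $U<u_0$, die.
> 3. Make further draws at $i$ until $\lceil\Lambda/U\rceil$ of them have returned $x_i$. Let $\hat\beta$ be the fraction of these that came from $P$.
> 4. If $U\le\kappa(\hat\beta)$, die.

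The *ideal walk* uses the same $x_i$ and $U$. It dies exactly when $U\le\kappa(\beta)$, where $\beta=p(x_i)/(p(x_i)+q(x_i))$. Write $h=d_{\rm H}^2(P,Q)$.

**Lemma 3.1.** *The ideal walk survives step $i$ with prefix $x_{\le i}$ with probability $\sqrt{P(x_{\le i})Q(x_{\le i})}$. In particular, it dies with probability $h$. Algorithm 1 deviates from it with probability at most $2\gamma\epsilon^2+5\gamma h$.*

*Proof.* The first claim follows by induction from

$$\tfrac12\big(p(x_i)+q(x_i)\big)\big(1-\kappa(\beta)\big)=\sqrt{p(x_i)q(x_i)}.$$

The value $\hat\beta$ is the mean of $\lceil\Lambda/U\rceil$ independent $\mathrm{Bern}(\beta)$ variables. By the Chernoff bound, $d_{\rm KL}(\mathrm{Bern}(\hat\beta),\mathrm{Bern}(\beta))\le\gamma^2U/2$ except with probability $u_0$. On this event, (1) gives

$$\Big|\sqrt{\kappa(\hat\beta)}-\sqrt{\kappa(\beta)}\Big|\le2\,d_{\rm H}(\mathrm{Bern}(\hat\beta),\mathrm{Bern}(\beta))\le\gamma\sqrt U.$$

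The two decisions can then differ only if $U<u_0$ or $\kappa(\beta)/(1+\gamma)^2\le U\le\kappa(\beta)/(1-\gamma)^2$. Thus a step deviates with probability at most $2u_0+5\gamma\kappa(\beta)$. The expected sum of $\kappa(\beta)$ over the steps of the ideal walk is its death probability $h$. Summing proves the last claim. ∎

*Proof of Theorem 2.1.* Run $J=\lceil400/\epsilon^2\rceil$ independent walks. Reject if more than $J\epsilon^2/2$ of them die, or if the time exceeds a large constant times the stated bound. Otherwise accept.

Suppose $h>\epsilon^2$. Each walk follows its ideal walk and dies with probability at least $0.9\epsilon^2$. By Chebyshev's inequality, we reject with probability at least $0.98$, through either the count or the time limit.

Suppose $h\le\epsilon^2/4$. Except with probability $0.03$, no walk deviates and at most $J\epsilon^2/2$ die. It remains to bound the time.

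Call a prefix *skewed* if $P(x_{\le i})/Q(x_{\le i})\notin[\gamma^2,\gamma^{-2}]$. On such a prefix,

$$\sqrt{PQ}\le\gamma(1-\gamma)^{-2}(\sqrt P-\sqrt Q)^2.$$

The minimal skewed prefixes define disjoint events. By Lemma 3.1 and data processing, an ideal walk survives to one of them with probability at most $3\gamma h$. So, except with probability $0.01$, none of the $J$ ideal walks does.

An unskewed prefix satisfies $\sqrt{PQ}\le\min\{P,Q\}/\gamma$. Hence the ideal walk arrives at node $i$, unskewed and with parent values $\pi$, with probability at most $\min\{P(\pi),Q(\pi)\}/\gamma$.

A symbol of probability $r$ is selected in line 1 with probability $r$, and each repetition of it takes $1/r$ draws on average. The expected number of draws in a step is therefore at most

$$1+|\Sigma|\big(1+\Lambda\ln(1/u_0)\big)=O\big(|\Sigma|\log^2(2n/\epsilon)\big).$$

By Wald's identity, each pair $(i,\pi)$ contributes $O((d+1)|\Sigma|\log^2(2n/\epsilon))$ to the expected time that a walk spends before it deviates or becomes skewed. There are at most $n|\Sigma|^d$ pairs. Markov's inequality completes the proof. ∎

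## 4 Lower Bounds

We first prove hardness for a Gaussian problem in dimension $k$. We then turn that problem into a pair of Bayes nets on $\tilde O(k)$ nodes.

Throughout, $k$ is a large power of 256, $L$ is the power of two in $[\log_2^2k,\,2\log_2^2k)$, and

$$\eta=2^{-L},\qquad t=\lfloor k/\log_2^5k\rfloor,\qquad\tau=k^{-1/8}.$$

We assume $k^{-O(1)}\le\epsilon\le1/2$. The notation $\tilde O$ hides powers of $\log k$, and *negligible* means $k^{-\omega(1)}$.

### 4.1 Hardness of Testing Gaussian Stationarity

Let $\mathsf H$ be the symmetric $k\times k$ Walsh–Hadamard matrix with entries $\pm1$, so that $\mathsf H^2=kI$. For a partition $[k]=\Omega_0\cup\Omega_1\cup\Omega_2$, define the orthogonal projections $\Pi_b=\mathsf H\,\mathrm{diag}(1_{\Omega_b})\,\mathsf H/k$.

**Lemma 4.1.** *There is a partition such that:*

1. *$|\Omega_1|\ge0.3k$;*
2. *every entry of $A=\Pi_1-\Pi_0$ has absolute value at most $L/\sqrt k$;*
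3. *every principal submatrix of $\Pi_2$ of order at most $t$ is $\succeq I/4$.*

*Proof.* Assign the indices to the three parts independently and uniformly. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ item 2 holds and all parts have size at least $0.3k$.

Rudelson and Vershynin [RV06, Theorem 3.4] prove the following. If $\Omega_2$ is a uniformly random set of a given size, at least a sufficiently large constant times $t\log^4k$, then

$$\mathbb E\max_{|K|\le t}\Big\|I-\frac{k}{|\Omega_2|}(\Pi_2)_{K,K}\Big\|\le0.01.$$

Condition on $|\Omega_2|\ge0.3k$. Markov's inequality gives item 3 with probability at least $0.9$. ∎

Fix such a partition. Let $\tau_j$ equal $0$, $\tau$ or $1$ according as $j$ lies in $\Omega_0$, $\Omega_1$ or $\Omega_2$. Define

$$c_j=\frac{1-\tau_j^2}{1+\tau_j^2},\qquad s_j=\frac{2\tau_j}{1+\tau_j^2},\qquad C=\frac{\mathsf H\,\mathrm{diag}(c)\,\mathsf H}{k},\qquad S=\frac{\mathsf H\,\mathrm{diag}(s)\,\mathsf H}{k}.$$

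The map $\mathcal U(x,z)=(Cx+Sz,\,Sx-Cz)$ is orthogonal. Moreover, $C=\Pi_0+(1-\lambda)\Pi_1$, where $\lambda=2\tau^2/(1+\tau^2)\in[\tau^2,2\tau^2]$.

For $\theta\in\mathbb R^k$, a *Gaussian sample* is

$$g=(X,Z)\sim N((\theta,0),I_{2k}),\qquad Y=CX+SZ.$$

Our two priors on $\theta$ are

$$\mathcal D_b=N(0,\sigma^2\Pi_b)\quad(b=0,1),\qquad\sigma=6\epsilon k^{-3/8}.$$

Call $\theta\in\mathrm{range}(\Pi_b)$ *typical for $\mathcal D_b$* if $\|\theta\|_\infty\le\sigma L$ and, when $b=1$, also $\|\theta\|_2^2\ge\sigma^2k/4$. A draw from either prior is typical with probability $1-o(1)$. Typical vectors have $\|\theta\|_\infty\le1/L$.

In the *Gaussian game*, an algorithm has independent Gaussian samples and may perform three operations.

- A *peek*, at cost 1, reveals $(X_i,Y_i)$ for a chosen index $i$ of a chosen sample. Each sample allows at most $t$ peeks.
- An *opening*, at cost $k$, reveals all of $g$ for a chosen sample.
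- A *direct query*, at cost 1, names $i$ and a distribution $\nu$ that is either $N(0,1)$ or supported on $[-L,L]$. It returns a fresh draw from the law proportional to $e^{\theta_i\zeta}\nu(d\zeta)$.

For $\nu=N(0,1)$, a direct query returns a draw from $N(\theta_i,1)$. The *advantage* of an algorithm is the absolute difference between its acceptance probabilities under the two priors.

**Lemma 4.2.** *An algorithm that makes only direct queries, at most $T$ of them, has advantage $\tilde O(T\epsilon^2k^{-5/4})$.*

*Proof.* Assume there are exactly $T$ queries, and let $\Phi(\theta)$ be the acceptance probability. Let query $l$ be $(i_l,\nu_l)$, with answer $\zeta_l$, and let $\psi_l$ be the log moment generating function of $\nu_l$. Relative to $\theta=0$, the transcript has density

$$\exp\sum_l\big(\theta_{i_l}\zeta_l-\psi_l(\theta_{i_l})\big).$$

Put $\zeta_l^\circ=\zeta_l-\psi_l'(\theta_{i_l})$ and $\xi_l=\sum_{r\le l}\zeta_r^\circ e_{i_r}$, where $e_i$ is the $i$-th unit vector. Differentiating the density twice gives

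$$\langle A,\nabla^2\Phi(\theta)\rangle=\mathbb E_\theta[1_{\rm accept}M_T],\qquad M_l=\xi_l^{\top}A\xi_l-\sum_{r\le l}A_{i_ri_r}\psi_r''(\theta_{i_r}).$$

Given the past, $\zeta_l^\circ$ has mean zero and variance $\psi_l''(\theta_{i_l})$. By Hoeffding's lemma, it is subgaussian with variance proxy $L^2$. Thus $M_l$ is a martingale, with increments

$$2\zeta_l^\circ(A\xi_{l-1})_{i_l}+A_{i_li_l}\big((\zeta_l^\circ)^2-\psi_l''(\theta_{i_l})\big).$$

By Lemma 4.1(2), each coordinate of $A\xi_l$ is subgaussian with variance proxy $L^4T/k$. Therefore $\mathbb E\|A\xi_l\|_\infty^2=\tilde O(T/k)$. Summing the second moments of the increments gives $\mathbb EM_T^2=\tilde O(T^2/k)$. So, for every $\theta$,

$$|\langle A,\nabla^2\Phi(\theta)\rangle|=\tilde O(T/\sqrt k).$$

Take independent $\theta^{(b)}\sim\mathcal D_b$. The first two derivatives of $\Phi$ are bounded, so Gaussian integration by parts gives

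$$\mathbb E\Phi(\theta^{(1)})-\mathbb E\Phi(\theta^{(0)})=\frac{\sigma^2}2\int_0^1\mathbb E\big\langle A,\nabla^2\Phi\big(\sqrt u\,\theta^{(1)}+\sqrt{1-u}\,\theta^{(0)}\big)\big\rangle\,du.$$

Finally, $\sigma^2/\sqrt k=36\epsilon^2k^{-5/4}$. ∎

**Lemma 4.3.** *Fix $\delta'>0$. Every algorithm for the Gaussian game with cost $T\le k^{5/4-\delta'}/\epsilon^2$ has advantage $o(1)$.*

*Proof.* The pair $(X,Y)$ has mean $(\theta,\theta-\mu)$ and covariance $\Gamma$, where

$$\mu=(I-C)\theta,\qquad\Gamma=\begin{pmatrix}I&C\\C&I\end{pmatrix}.$$

For typical $\theta$, we have $\mu=0$ or $\mu=\lambda\theta$, so $\|\mu\|_\infty\le12\epsilon Lk^{-5/8}$.

For $|K|\le t$, let $\Gamma_K$ be the covariance of $(X_K,Y_K)$. Its eigenvalues are those of $I+C_{K,K}$ and $I-C_{K,K}$. Since $C\succeq0$ and $I-C\succeq\Pi_2$, Lemma 4.1(3) gives $\Gamma_K\succeq I/4$.

Consider a modified game. The peeks at a sample are answered from a vector with law $N((\theta,\theta),\Gamma)$. An opening is answered from the *original* conditional law of $g$, given that the peeked coordinates have the reported values.

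*The two games are close.* Fix a typical $\theta$. For a fixed set $K$, the KL divergence between the two laws of the peeked values is

$$D(K)=\tfrac12(0,\mu_K)^{\top}\Gamma_K^{-1}(0,\mu_K)\le2|K|\,\|\mu\|_\infty^2.$$

The two Gaussians have equal covariance, so the conditional divergence of a new peek $i$ does not depend on the values already seen. It therefore equals $D(K\cup\{i\})-D(K)$. Openings contribute zero.

In the chain rule for the whole transcript, these terms telescope within each sample. The total divergence is at most $2T\|\mu\|_\infty^2=o(1)$.

*The modified game needs only direct queries.* The matrix

$$\Gamma'=\Gamma-\frac12\begin{pmatrix}I&I\\I&I\end{pmatrix}$$

has the eigenvalues of $C$ and $I-C$, so it is positive semidefinite. We can thus answer peeks from $(\zeta,\zeta)+N(0,\Gamma')$, with $\zeta\sim N(\theta,I/2)$. Each $\zeta_i$ is generated when needed, by averaging two direct queries.

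For an opening, write the peeked coordinates as $Rg$, and let $o$ be their reported values. Then $RR^{\top}=\Gamma_K$. Generate a fresh Gaussian sample $g'$ with $k$ direct queries, and return

$$g'+R^{\top}\Gamma_K^{-1}(o-Rg').$$

This has the law of $g$ conditioned on $Rg=o$.

The simulation uses at most $2T$ direct queries, so Lemma 4.2 applies. ∎

### 4.2 From Gaussians to an Involution on Bits

Call a Boolean function *$s$-fast* if it has a fan-in-2 circuit with $\tilde O(s)$ inputs, outputs and gates, and depth $\tilde O(1)$.

We use standard fast arithmetic [GG13]. Multiplication and division with remainder of $\tilde O(s)$-bit integers are $s$-fast. So are polynomial evaluation and interpolation at $\tilde O(s)$ points of a binary field of size $k^{O(1)}$. Here $s\le k$.

We first round $\mathcal U$ to an exact involution on a lattice.

**Lemma 4.4.** *There is an involution $\Psi$ of $(\eta^2\mathbb Z)^{2k}$ with $\|\Psi(v)-\mathcal Uv\|_\infty=O(k\eta^2)$. If $\Psi(x,z)=(y,z')$, then $\Pi_0y=\Pi_0x$. On inputs in $[-L,L]^{2k}$, the map $\Psi$ is $k$-fast.*

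*Proof.* Work in units of $\eta^2$. Put $\alpha=\lfloor\mathsf Hx/k\rfloor$ and $\beta=\lfloor\mathsf Hz/k\rfloor$. For each $j$, compute

$$r_j=\alpha_j+\lfloor\tau_j\beta_j\rfloor,\qquad\beta_j'=\lfloor s_jr_j\rfloor-\beta_j,\qquad\alpha_j'=r_j-\lfloor\tau_j\beta_j'\rfloor.$$

Return $y=x+\mathsf H(\alpha'-\alpha)$ and $z'=z+\mathsf H(\beta'-\beta)$.

A second application starts from $(\alpha',\beta')$, finds the same $r$, and recovers $(\alpha,\beta)$. So $\Psi$ is an involution.

Without the floors, the formulas give $\alpha_j'=c_j\alpha_j+s_j\beta_j$ and $\beta_j'=s_j\alpha_j-c_j\beta_j$, which is the map $\mathcal U$. The floors change each coefficient by $O(1)$, and hence each output by $O(k)$.

For $j\in\Omega_0$ we have $\alpha_j'=\alpha_j$, so $\Pi_0y=\Pi_0x$. The fast Walsh–Hadamard transform gives the circuit. ∎

Next we produce approximately Gaussian values from independent bits by rejection sampling. Let $\mathcal V=\eta^2\mathbb Z\cap[-L,L)$, and store $v\in\mathcal V$ as the binary expansion of $v+L$. The *coarse value* of a real number $v$ is $\bar v=\eta\lfloor v/\eta\rfloor$. On $\mathcal V$, it is an affine function of the leading bits.

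Fix integer weights $\omega(v)\le2^{L^2+L}$ that are within 1 of $2^{L^2+L}e^{-v^2/2}$ and computable in time polynomial in $L$. Their relative error on $\mathcal V$ is at most $\eta$.

An *attempt* is a pair $(v,u)$, with $v\in\mathcal V$ and $u$ an $(L^2+L)$-bit nonnegative integer. It is *accepted* if $u<\omega(v)$. A *state* $w$ consists of $2k$ lists of $L^2$ attempts each. The first accepted attempt of a list is its *leader*.

In the first $k$ lists, the leading bits that determine the coarse values are *public*. All other bits are *secret*. Define

$$\rho_\theta(w)\ \propto\ \exp\Big(\sum_{i\le k}\theta_i\sum_{(v,u)\text{ in list }i}\bar v\Big).$$

This is a product distribution on bits, and every secret bit is fair.

**Definition 4.5** (the map $F$). Suppose every list of $w$ has a leader $(v_i,u_i)$. Let $v'=\Psi(v)$. Let $r<\prod_i\omega(v_i)$ be the integer whose digits in the mixed radix $(\omega(v_i))_i$ are $(u_i)_i$.

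Say that *the move succeeds* if $v'\in\mathcal V^{2k}$ and $r<\prod_i\omega(v_i')$. In that case, let $(u_i')_i$ be the digits of $r$ in the radix $(\omega(v_i'))_i$, and obtain $F(w)$ by replacing each leader with $(v_i',u_i')$. In all other cases, set $F(w)=w$.

This is a deterministic form of a Metropolis step. After a successful move, the leaders occupy the same positions and encode the same $r$. A second application therefore restores $w$, so $F$ is an involution. Both radix conversions can be done with product trees, so $F$ is $k$-fast.

**Lemma 4.6.** *Let $\theta$ be typical for either prior. Draw a Gaussian sample $g$ and, independently, $w^0\sim\rho_\theta$. Form $w$ by replacing the leader of list $i$ of $w^0$ with $(v_i,u_i)$, where $v_i=\eta^2\lfloor g_i/\eta^2\rfloor$ and $u_i$ is uniform below $\omega(v_i)$. If this is impossible, put $w=w^0$. Then:*

1. *The law of $w$ has negligible total variation distance from $\rho_\theta$.*
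2. *Except with negligible probability, the move succeeds, and for every $i\le k$ the leader of list $i$ has coarse value $\bar X_i$ in $w$ and $\bar Y_i$ in $F(w)$.*

*Proof.* Put $\theta_i=0$ for $i>k$. Since $|\theta_i|\le1/L$, each attempt is accepted with probability $\Omega(1/L)$. So all lists have leaders, except with probability $2ke^{-\Omega(L)}$.

Under $\rho_\theta$, condition on the positions of the leaders and on all other attempts. The leaders are then independent. The value $v_i$ has mass proportional to $e^{\theta_i\bar v_i}\omega(v_i)$, and $u_i$ is uniform below $\omega(v_i)$.

Up to normalization, this mass is $(1\pm O(\eta))e^{-(v_i-\theta_i)^2/2}$. The density of $N(\theta_i,1)$ varies by a factor $1\pm O(L\eta^2)$ on each grid cell, and its mass outside $[-L,L)$ is negligible. This proves item 1.

By Lemma 4.4, $\|\Psi(v)-\mathcal Ug\|_\infty=O(k\eta^2)$. The vector $\theta$ is an eigenvector of $C$ and $S$, with eigenvalues in $[0,1]$. Hence each coordinate of $\mathcal Ug$ is a unit-variance Gaussian whose mean has absolute value at most 1. It follows that $\Psi(v)\in\mathcal V^{2k}$ except with negligible probability.

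As $\mathcal U$ is orthogonal, $\|\Psi(v)\|_2^2-\|v\|_2^2$ is then negligible. So the two products of weights in Definition 4.5 have ratio negligibly close to 1. Given $v$, the integer $r$ is uniform below the first product. The move therefore succeeds except with negligible probability.

Finally, $\bar v_i=\bar X_i$. Also $\overline{\Psi(v)_i}=\bar Y_i$ unless $Y_i$ lies within $O(k\eta^2)$ of $\eta\mathbb Z$, which has probability $O(k\eta)$. ∎

We now mask the secret bits. Let $N$ be their number, so $k\le N=\tilde O(k)$. In a binary field of size $\Theta(N)$, choose sets $K_1,K_2$ of size $N$ such that $K_1$, $K_2$, $K_1+1$ and $K_2+1$ are pairwise disjoint.

A *key* is a polynomial $\varphi$ of degree less than $N$. The string $\mathrm{enc}(w,\varphi)$ consists of:

- the public bits of $w$;
- the secret bits of $w$, XORed with the first bits of the $N$ values $\varphi|_{K_1}$;
- the values $\varphi|_{K_2}$.

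This encoding is a bijection onto all bit strings of its length. Define

$$\hat F(\mathrm{enc}(w,\varphi))=\mathrm{enc}\big(F(w),\varphi(\cdot+1)\big).$$

Since the characteristic is 2, $\hat F$ is a $k$-fast involution. For $w\sim\rho_\theta$ and a uniform key, the string $a=\mathrm{enc}(w,\varphi)$ again has a product law, which we call $\hat\rho_\theta$.

Any $N$ values of a uniform key at distinct points are independent and uniform. This gives the following.

**Fact 4.7.** *For fixed $w$ and a uniform key, any $N$ non-public bits of $(a,\hat F(a))$ are independent and fair.*

### 4.3 Hardness of $d_{\chi^2}$-vs-$d_{\rm TV}$ Closeness Testing on Two Graphs

A Bayes net has no hidden nodes, so the tester can probe every wire of a circuit that computes $\hat F$. We need a circuit for which this is of little use.

**Definition 4.8.** Consider a fan-in-2 circuit with fair coins that always outputs $f(a)$ on input $a$. Its *wires* are its inputs, coins and gates. It has *leakage rate* $r$ if each set $W$ of wires can be assigned a set $I(W)$ of positions of $(a,f(a))$ such that:

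- $|I(W)|\le r|W|$, and $I$ is monotone under inclusion;
- the joint law of the wires in $W$ depends on $a$ only through $(a,f(a))|_{I(W)}$.

For such a circuit, $T$ adaptive probes to wires can be simulated exactly with $rT$ probes to $(a,f(a))$. When a new wire is probed, let $W$ be the set of all wires probed so far. Read the positions in $I(W)$, and sample the new wire conditionally on the earlier answers. By monotonicity, at most $rT$ distinct positions are read.

We prove the following in Appendix A.

**Lemma 4.9.** *Fix an integer $j\ge0$, and let $s\le k$. Every $s$-fast function is computed by a randomized circuit of size $\tilde O(s)$ and leakage rate $\tilde O(s^{1/2^j})$.*

Apply Lemma 4.9 to $\hat F$, with $2^{-j}\le\delta/2$. The nodes of our nets are the bits of two strings $a,a'$, together with the coins and gates of two copies of the resulting circuit. The first copy has input $a$ and the second has input $a'$.

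In $G$, the bits of $a$ and the coins have no parents. The parents of a gate are its inputs. Each bit of $a'$ copies the corresponding output of the first circuit. Let $P_\theta$ be the net on $G$ with $a\sim\hat\rho_\theta$ and fair coins.

Define $G'$ and $Q_\theta$ as the mirror images, obtained by exchanging the two strings and the two circuits. Both graphs are acyclic, have in-degree at most 2, and have $\tilde O(k)$ nodes. They depend on neither $\theta$ nor $\epsilon$.

**Lemma 4.10.** *If $\theta$ is typical for $\mathcal D_0$, then $d_{\chi^2}(P_\theta,Q_\theta)$ is negligible. If $\theta$ is typical for $\mathcal D_1$, then $d_{\rm TV}(P_\theta,Q_\theta)>\epsilon$.*

*Proof.* Since $\hat F$ is an involution, both nets are supported on the configurations in which $a'=\hat F(a)$ and all gates are correct. On this support, with $a=\mathrm{enc}(w,\varphi)$,

$$f:=\ln\frac{P_\theta}{Q_\theta}=\ln\frac{\rho_\theta(w)}{\rho_\theta(F(w))}.$$

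If the move fails, then $f=0$. Otherwise $f=\langle\theta,\bar x-\bar y\rangle$, where $x,y$ are the values of the first $k$ leaders before and after the move.

In the first case of the lemma, Lemma 4.4 gives $\langle\theta,x-y\rangle=0$. Thus $|f|\le k\eta$ everywhere, and $d_{\chi^2}\le(e^{k\eta}-1)^2$.

In the second case, mirroring exchanges the two nets and negates $f$. Hence

$$d_{\rm TV}(P_\theta,Q_\theta)=P_\theta(f>0)-P_\theta(f<0).$$

By Lemma 4.6, we can couple $f$ so that, except with negligible probability, it lies within $k\eta$ of

$$\langle\theta,X-Y\rangle\sim N\big(\lambda\|\theta\|_2^2,\ 2\lambda\|\theta\|_2^2\big).$$

Typicality gives $\lambda\|\theta\|_2^2\ge\tau^2\sigma^2k/4=9\epsilon^2$. The ratio of the mean to the standard deviation is therefore at least $2\epsilon$. Up to a negligible error, the distance is at least

$$\Pr[|N(0,1)|\le2\epsilon]\ge2\epsilon\Pr[|N(0,1)|\le1]>1.3\epsilon,$$

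where we used concavity and $\epsilon\le1/2$. ∎

We can now prove the main theorem.

*Proof of Theorem 2.2.* Choose the largest $k$ for which the construction has at most $n$ nodes, and pad with isolated constant nodes. Then $k\le n=\tilde O(k)$.

Suppose a tester makes at most $n^{5/4-\delta}/\epsilon^2$ probes. By Lemma 4.10, it distinguishes $\theta\sim\mathcal D_0$ from $\theta\sim\mathcal D_1$ with advantage $1/3-o(1)$. A sample of $Q_\theta$ is a relabeled sample of $P_\theta$, so we may assume that it probes only $P_\theta$.

Apply the simulation following Definition 4.8 to both circuits in each sample. We obtain an algorithm with the same advantage that makes

$$T=\tilde O(k^{5/4-\delta/2}/\epsilon^2)$$

probes to independent pairs $(a,\hat F(a))$, with $a\sim\hat\rho_\theta$.

We run this algorithm in the Gaussian game. Each pair is associated with one Gaussian sample and one state $w^0$, as in Lemma 4.6. We generate $w^0$ lazily. Its list $i\le k$ takes $L^2$ direct queries, with $\nu$ uniform on $\eta\mathbb Z\cap[-L,L)$. All its other bits are fair coins.

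The first $t$ distinct probes to a pair are answered as follows.

- For a public bit of list $i$, generate that list of $w^0$ and peek at $i$. Replace the leader's coarse value with $\bar X_i$ if the probe is to $a$, and with $\bar Y_i$ if it is to $\hat F(a)$. Return the requested bit.
- For any other bit, return a fair coin.

At the next probe to that pair, open its Gaussian sample and finish generating $w^0$ and $w$. Choose a uniform key consistent with the non-public answers already given. The whole pair is now known.

By Fact 4.7 and Lemma 4.6, for typical $\theta$ this simulation has negligible error per pair. Since $T=k^{O(1)}$, its total error is negligible.

At most $T/t$ samples are opened, so the cost is

$$O(L^2T+L^2kT/t)=\tilde O(T)\le k^{5/4-\delta/4}/\epsilon^2$$

for large $k$. This contradicts Lemma 4.3. ∎

## Appendix A. Proof of Lemma 4.9

We use the bivariate testing theorem of Polishchuk and Spielman.

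**Theorem A.1** [PS94]. *Let $\mathcal X$ be a finite subset of a field. Let $R,K$ be arrays on $\mathcal X\times\mathcal X$ such that each row of $R$ and each column of $K$ is a polynomial of degree at most $D$. Suppose they differ on less than a $\gamma^2$ fraction of the points, where $|\mathcal X|>2\gamma|\mathcal X|+2D$. Then some polynomial of degree at most $D$ in each variable agrees with both arrays outside a $2\gamma^2$ fraction of the points.*

We prove Lemma 4.9 by induction on $j$. For $j=0$, use the given circuit and let $I(W)$ contain all positions whenever $W\ne\emptyset$. Now let $j\ge1$.

**A normal form.** Let $m=\tilde O(\sqrt s)$ be a sufficiently large power of two. Place the input in an $m\times m$ bit matrix $M$, padded with zeros.

The function can be computed in $\tilde O(1)$ steps of the following form: replace each row $M_a$ with $\phi(M_a,c_a)$, and then transpose. Here $c_a$ is a vector of $4m$ constant bits, and

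$$\phi(v,c)_b=c_{b,0}+c_{b,1}v_b+c_{b,2}v_{b'}+c_{b,3}v_bv_{b'}.$$

The index $b'$ is $b$ with one address bit flipped. That bit and the constants depend on the step. The final matrix contains only the outputs and zeros.

To see this, reduce the fan-out to two with copy trees, and layer the circuit. Each layer is a permutation of the entries followed by maps on disjoint pairs of bits. A Beneš network implements the permutation by $O(\log m)$ stages of optional swaps along one address bit. Each stage acts within rows or within columns. Identity steps supply any extra transpositions.

**The protocol.** In a binary field of size $\Theta(m)$, choose disjoint sets $\mathcal A,\mathcal B$ of sizes $99m$ and $m$. Put $\mathcal X=\mathcal A\cup\mathcal B$, and index the rows and columns of $M$ by $\mathcal B$.

Let $\mathrm{Dec}$ be the linear map that interpolates values on $\mathcal A$ by a polynomial of degree less than $99m$ and evaluates it on $\mathcal B$.

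To *share* a vector $u$ indexed by $\mathcal B$ with bound $\Delta$, a party picks a uniform polynomial $p$ of degree less than $\Delta$ with $p|_{\mathcal B}=u$. It sends $p(y)$ to party $y\in\mathcal A$ of the next round. Its coins are the values of $p$ at $\Delta-m$ points of $\mathcal A$, so every coin is part of a message. For $\Delta=2m$, any $m$ of these messages are independent and uniform, whatever $u$ is.

The protocol has three phases.

1. For each $b\in\mathcal B$, a *dealer* shares column $b$ of $M$ with bound $2m$. Party $x\in\mathcal A$ now holds $(q_b(x))_b$, where $\deg q_b<2m$ and $q_b(a)=M_{ab}$. This is our invariant.

2. Each step of the normal form takes one *computing round*. Let $c(\cdot)$ interpolate the constants $c_a$ with degree less than $m$. Party $x$ computes $u_x=\phi((q_b(x))_b,c(x))$ and shares it by a polynomial $p_x$ with bound $2m$. Party $y$ of the next round applies $\mathrm{Dec}$ to $(p_x(y))_x$ and obtains $(q_a'(y))_a$.

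3. In the last computing round, use bound $99m$ instead. Each party $y$ of the following round sends $q_a'(y)$ to *collector* $a\in\mathcal B$. The collector applies $\mathrm{Dec}$ and outputs the result.

Each entry of $u_x$ is a polynomial in $x$ of degree less than $5m$. Each $q_a'$ is a linear combination of the $p_x$, so it obeys the same degree bound as they do, and $q_a'(b)=\phi(M_a,c_a)_b$. The invariant is therefore preserved for the transposed matrix, and the collectors output the final matrix.

There are $\tilde O(m)$ parties. Each computes a $\sqrt s$-fast function of its incoming values and coins. Implement each party by the circuit from the induction hypothesis. The total size is $\tilde O(s)$, and each party has leakage rate $r'=\tilde O(s^{1/2^j})$.

**Reduction to messages.** Fix a set $W$ of wires, assigning each wire to one party. Let $E$ consist of the protocol inputs, outputs and messages that contain a position named by some party's leakage map. Then $|E|\le r'|W|$, and $E$ is monotone in $W$.

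Conditioned on the protocol's inputs and all messages, the party circuits use independent internal coins. So the law of $W$ is determined by the values in $E$. It suffices to show that the law of those values depends only on a monotone set $I$ of $O(|E|)$ input and output bits.

If $|E|>m^2/4$, take all inputs and outputs. Assume from now on that $|E|\le m^2/4$.

Call a sharing party *exposed* if more than $m/2$ of its outgoing messages lie in $E$. Call a collector *exposed* if more than $m/2$ of its incoming messages lie in $E$. Each message is counted for at most one party, so at most $2|E|/m\le m/2$ parties are exposed.

Let $I$ contain the inputs and outputs in $E$, the inputs of exposed dealers, and the outputs of exposed collectors. This choice is monotone, and $|I|\le3|E|$.

**Messages sent before the last computing round.** Enlarge $E$ to $E^+$ by adding all messages received by exposed sharing parties.

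An unexposed sharing party has at most $m/2+m/2=m$ outgoing messages in $E^+$. These are uniform and independent of all earlier rounds. An exposed sharing party generates its messages from fresh coins and from values in $E^+$ or $I$.

By induction on the rounds, the joint law of this part of $E^+$ depends only on the bits in $I$. This part also determines $u_x$ for every exposed party $x$ of the last computing round.

**The remaining messages.** Let $\mathsf P(x,y)$ be the polynomial of degree less than $99m$ in each variable that satisfies $\mathsf P(x,\cdot)=p_x$ for the parties $x\in\mathcal A$ of the last computing round. The remaining messages are its values on $\mathcal X\times\mathcal A$. Rows in $\mathcal A$ belong to those parties, and rows in $\mathcal B$ belong to collectors. Let $E'\subseteq\mathcal X\times\mathcal A$ be the corresponding part of $E$.

Given the earlier rounds, $\mathsf P$ is uniform subject to its values on $\mathcal X\times\mathcal B$. Thus $\mathsf P|_{E'}$ is uniform on an affine space. The equations of this space come from the arrays $e$ that are supported on $E'\cup(\mathcal X\times\mathcal B)$ and are orthogonal to every polynomial of degree less than $99m$ in each variable.

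We claim that, for each such $e$, the sum $\sum_{E'}e\,\mathsf P$ is determined by the values $\mathsf P(x,b)$ with $x$ exposed and $b\in\mathcal B$. These are entries of the known vectors $u_x$ or outputs in $I$, so the claim completes the proof.

Put $\vartheta(x)=\prod_{x'\in\mathcal X\setminus\{x\}}(x-x')^{-1}$. On $\mathcal X$, the dual of the polynomials of degree less than $99m$ consists of $\vartheta$ times the polynomials of degree less than $m$. Taking the dual of the tensor product, we can write

$$e(x,y)=\vartheta(x)\vartheta(y)\big(R(x,y)-K(x,y)\big),$$

where every row of $R$ and every column of $K$ has degree less than $m$.

The support of $e$ has at most $100m^2+m^2/4$ points, which is less than a $1/25$ fraction of $\mathcal X\times\mathcal X$. Apply Theorem A.1 with $\gamma=1/5$, and subtract the resulting polynomial from both $R$ and $K$. Now $K$ has at most $800m^2$ nonzero entries.

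A nonzero column of $K$ has more than $99m$ nonzero entries, so $K$ has fewer than $9m$ nonzero columns. A nonzero row of $R$ therefore contains more than $99m-9m-m$ points of $E'$. Such a row is exposed.

After multiplication by $\vartheta$, each row of $R$ and each column of $K$ is orthogonal to the corresponding row or column of $\mathsf P$. Summing over the columns in $\mathcal A$ gives

$$\sum_{E'}e\,\mathsf P=\sum_{x\in\mathcal X}\sum_{y\in\mathcal A}\vartheta(x)\vartheta(y)R(x,y)\mathsf P(x,y)=-\sum_{x\text{ exposed}}\ \sum_{b\in\mathcal B}\vartheta(x)\vartheta(b)R(x,b)\mathsf P(x,b).$$

This proves the claim, and the leakage rate is $O(r')=\tilde O(s^{1/2^j})$. ∎
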